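\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand\E{\mathbb E}
\newcommand\PR{\mathbb P}
\newcommand\reals{\mathbb R}
\newcommand\J{\mathcal J}
\newcommand\ip[2]{\langle #1,#2\rangle}
\newcommand\norm[1]{\lVert #1\rVert}
\newcommand\diag{\operatorname{diag}}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\bf\LARGE Tails of the ridge regression risk:\\[1mm]
How often the risk formula fails and by how much}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The risk of ridge regression is usually studied through a deterministic formula, such as the sum of bias-variance tradeoffs by which Yilmaz and Heckel explain regularization-wise double descent. Existing guarantees bound the probability that the risk obtained from one training set deviates from such a formula. In this paper, we determine the exponent of that probability in finite samples. For a Gaussian linear model with any dimension, covariance, signal, and per-feature regularization strengths, we give an explicit exponent $I$ such that every upper and lower tail probability $\PR$ of the risk obeys $|\log \PR+I|\le C(\log(2+I)+I/\Delta)$. Here $C$ is a numerical constant and $\Delta$ is an effective sample size, which only has to exceed a numerical constant. As a consequence, we obtain a confidence interval for the risk with the optimal leading constant, and a corrected and dimension-free form of the theorem of Yilmaz and Heckel.
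\end{abstract}

\section{Introduction}

The strength of an $\ell_2$-penalty trades bias against variance, and much of what is known about this tradeoff comes from deterministic formulas for the risk. Yilmaz and Heckel~\cite{YH22} approximate the ridge regression risk by a sum of U-shaped curves, one per feature. Their formula explains why features of different scales produce double descent as a function of the regularization strength, and why separate strengths remove it.

A model, however, is fitted to a single training set, and its risk is random. Theorem~1 of~\cite{YH22} compares the random risk with the formula at one confidence level, for a sample size $n$ much larger than the dimension $d$. Later works~\cite{CM24,MS24} use a more accurate formula and remove the restriction on the dimension. These results are upper bounds on the deviation. They do not tell us how likely a deviation of a given size actually is.

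In this paper, we answer this question for the Gaussian model of~\cite{YH22}. We make three contributions:
\begin{itemize}
\item We determine both tails of the risk at every deviation level, through upper and lower bounds with the same explicit exponent. The error terms involve only the exponent itself and an effective sample size. They have no further dependence on $n$, $d$, the covariance, the signal-to-noise ratio, or the penalty.
\item Next, we derive a Bernstein-type confidence interval for the risk, and show that its leading term is optimal for each problem instance, including the constant.
\item Finally, we return to the formula of~\cite{YH22} and bound its error in terms of the degrees of freedom rather than $d$. Our bound contains a term of order $n^{-1/2}$ that is absent from the original statement and cannot be dropped.
\end{itemize}

\section{Related works}

Formulas for the ridge regression risk with $n$ proportional to $d$ were obtained in~\cite{DW18,WX20,HMRT22}, and bounds up to constant factors for general spectra in~\cite{HKZ14,TB23}. The closest finite-sample results are those of Cheng and Montanari~\cite{CM24}, for the bias and the variance, and of Misiakiewicz and Saeed~\cite{MS24}, for the test error. The latter gives a relative error of order $n^{-1/2}$, times logarithms and factors that depend on the spectrum and the penalty, with polynomially small failure probability. Both papers allow non-Gaussian features, which we do not.

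Exponential bounds are available in the proportional regime. Building on the Gaussian min-max theorem~\cite{TOH15}, Han and Xu~\cite{HX23} bound the probability that a Lipschitz function of the estimator deviates by $\varepsilon$ by $Cne^{-n\varepsilon^4/C}$, where $C$ depends on the aspect ratio and the spectrum. Asgari, Montanari, and Saeed~\cite{AMS25} use the Kac--Rice formula to derive asymptotic exponential upper bounds for general empirical risk minimizers, without a matching lower bound.

Two recent works study large deviations of other quantities. Bartolucci et al.~\cite{BCCV26} compute the rate function of the training loss for isotropic features with the replica method. Zhu and Lu~\cite{ZL26} prove a large deviation principle at speed $n^2$ for an averaged ridge risk that is a linear statistic of the sample spectrum. We consider the test risk for a fixed signal and the realized noise.

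Our proof uses three classical ideas: an exact density of Kac--Rice type for an estimator defined by equations~\cite{Sko90,AMS25}, the probabilistic reading of the coefficients of real-rooted polynomials~\cite{Pit97}, and Cram\'er's exponential change of measure~\cite{DZ98}. The main work is to control the change of measure from both sides, uniformly over all problem parameters.

\section{Ridge regression risk as a function of the confidence level}

We first recall the model and then state the main result. All proofs are in the appendix. Throughout, $c$ and $C$ are positive numerical constants whose values may change from line to line.

\subsection{Data model and risk}

As in~\cite{YH22}, we observe $n$ independent pairs $(x_j,y_j)$ with $y_j=\ip{x_j}{\theta^*}+z_j$. The features $x_j\sim\mathcal N(0,\diag(\sigma_1^2,\dots,\sigma_d^2))$ are independent of the noise $z_j\sim\mathcal N(0,\sigma^2)$. The estimator and its risk are
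\[
\hat\theta=\arg\min_\theta\ \frac1n\sum_{j=1}^n(\ip{x_j}{\theta}-y_j)^2+\sum_{i=1}^d\lambda_i\theta_i^2,
\qquad
R=\sigma^2+\sum_{i=1}^d\sigma_i^2(\theta_i^*-\hat\theta_i)^2 .
\]
The normalization by $1/n$ is the one underlying the risk formula of~\cite{YH22}. The parameters $\sigma,\sigma_i,\lambda_i$ are arbitrary positive numbers, and ridge regression is the case $\lambda_i=\lambda$. Any positive definite covariance and penalty matrices reduce to this setup by a linear change of coordinates.

It is convenient to regard the noise as a feature with index $0$ that is never fitted. We therefore set
\[
a_0=0,\quad\beta_0=\sigma,\qquad
a_i=\frac{\sigma_i^2}{n\lambda_i},\quad\beta_i=\sigma_i\theta_i^*\quad(1\le i\le d).
\]
Sums over $i$ run from $0$ to $d$ unless stated otherwise.

\subsection{Tails of the risk of the ridge regression estimator}

For $s>0$, define
\[
p_i=p_i(s)=\frac{sa_i}{1+sa_i},\qquad q_i=1-p_i,\qquad
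K(s)=s-n\log s+\sum_i\log(1+sa_i).
\]
The function $K$ is minimized at the unique solution $s_*$ of $s+\sum_ip_i(s)=n$. With $p_i^*,q_i^*$ the values at $s_*$, let
\begin{equation}\label{eq:Delta}
\Delta=n-\sum_i(p_i^*)^2=s_*+\sum_ip_i^*q_i^*,
\qquad
R_*=\frac n\Delta\sum_i(q_i^*\beta_i)^2 .
\end{equation}
For ridge regression, $R_*$ is the deterministic equivalent of~\cite{HMRT22,CM24,MS24}, with effective regularization $n\lambda/s_*$. We call $\Delta$ the effective sample size.

For a risk level $r>\sigma^2$ and real numbers $u,\eta$, put
\[
b_i=\sqrt{n/r}\;q_i\beta_i,\qquad
v_i=\frac1{1+2up_iq_i-\eta p_i^2},\qquad
\gamma=\eta+2u+u^2,
\]
and define
\begin{equation}\label{eq:Psi}
\Psi(s,r)=K(s)-K(s_*)+\sup_{u,\eta}\ 
\underbrace{us+\frac{n\eta}2-\frac12\sum_i\big(\log v_i+\gamma b_i^2v_i\big)}_{\Phi(u,\eta)} .
\end{equation}
The supremum is over the pairs for which all denominators of the $v_i$ are positive, and $\Phi$ is concave on this set. Our exponent is
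\[
I(r)=\min_{s>0}\Psi(s,r).
\]
It is an optimization over three scalars of a sum with one term per feature. It is nonnegative and vanishes only at $r=R_*$, by Lemma~\ref{lem:rate}(a) in the appendix.

\begin{theorem}\label{thm:main}
There are numerical constants $\Delta_0,c,C$ such that the following holds whenever $\Delta\ge\Delta_0$. Let $r_0>\sigma^2$, let $E$ be either of the tails $[r_0,\infty)$ and $(\sigma^2,r_0]$, and set $I=\inf_{r\in E}I(r)$. Then, over the random training set,
\begin{equation}\label{eq:main}
c\,(1+I)^{-C}\,e^{-(1+C/\Delta)I}
\ \le\ \PR[R\in E]\ \le\
C\sqrt{1+I}\;e^{-(1-C/\Delta)I}.
\end{equation}
\end{theorem}

Theorem~\ref{thm:main} places no restriction on $r_0$. It covers events of constant probability, moderate deviations, and events of probability $e^{-n}$ or far smaller. Along any sequence of problems with $\Delta\to\infty$ and $I\to\infty$, at whatever relative speeds, it gives $\log\PR[R\in E]=-(1+o(1))I$.

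The condition on $\Delta$ is mild. We always have $\Delta\ge n-d$, and for $d>n$ and equal $a_1,\dots,a_d$ we have $\Delta\ge n(1-n/d)$. Both bounds hold for arbitrarily small penalties. In these cases, the theorem applies up to a constant number of samples from the interpolation threshold.

\subsection{Confidence intervals with the optimal constant}

We next expand the exponent around $R_*$. Let $b_i^*=\sqrt{n/R_*}\,q_i^*\beta_i$ and $p_{\max}=\max_ip_i^*<1$, and define $V\ge0$ by
\[
\Delta^2V^2=4\sum_i(p_i^*b_i^*)^2+2\sum_i(p_i^*)^4-\frac2n\Big(\sum_i(p_i^*)^2\Big)^2
+\frac4\Delta\Big(\sum_i\big[(p_i^*)^2q_i^*-p_i^*(b_i^*)^2\big]\Big)^2 .
\]

\begin{proposition}\label{prop:bern}
We have $V\le4p_{\max}/\sqrt\Delta$. For $1\le t\le c\Delta$, with probability at least $1-C\sqrt t\,e^{-t}$,
\begin{equation}\label{eq:bern}
\Big|\frac R{R_*}-1\Big|\le\sqrt{2t}\,V+C\,\frac{p_{\max}t}\Delta .
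\end{equation}
Conversely, each of the two events $\pm(R/R_*-1)\ge\sqrt{2t}\,V-Cp_{\max}t/\Delta$ has probability at least $c\,t^{-C}e^{-t}$.
\end{proposition}

For Gaussian data, this replaces the error bound of~\cite{MS24} by an explicit term that is attained on both sides of $R_*$.

\subsection{Relation to the superposition of bias-variance tradeoffs}

Now let $\lambda_i=\lambda$. The risk expression of~\cite{YH22} and its bias part are
\[
\bar R=\sigma^2+\bar B+\frac{\sigma^2}n\sum_{i=1}^d\frac{\sigma_i^4}{(\sigma_i^2+\lambda)^2},
\qquad
\bar B=\sum_{i=1}^d\frac{\lambda^2\sigma_i^2(\theta_i^*)^2}{(\sigma_i^2+\lambda)^2}.
\]

\begin{proposition}\label{prop:yh}
Suppose that $d_\lambda=\sum_{i=1}^d\sigma_i^2/(\sigma_i^2+\lambda)\le n/2$. For $1\le t\le cn$, with probability at least $1-C\sqrt t\,e^{-t}$,
\[
|R-\bar R|\le C\Big[\frac{d_\lambda}n(\bar R-\sigma^2)+\sqrt{\frac{t\,\bar R\,\bar B}n}+\bar R\,\frac{\sqrt{t\,d_\lambda}+t}n\Big].
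\]
\end{proposition}

Unlike Theorem~1 of~\cite{YH22}, this bound contains neither $d$ nor a condition number. Its middle term is necessary. For fixed $d\ge2$, $\lambda$, and $\theta^*\neq0$, the bound printed in~\cite{YH22} is $O(1/n)$. But $\hat\theta$ is asymptotically normal with nonsingular covariance, around a point at which the gradient of the risk is nonzero. So $\sqrt n(R-\bar R)$ has a nondegenerate normal limit, and the probability of an $O(1/n)$ error tends to zero.

\subsection{Relation to least squares}

Least squares provides a check on the exponent; it is not used in the proofs. Let $d<n$ and formally set $p_1=\dots=p_d=1$, so that $\Delta=n-d$ and $K(s)=s-(n-d)\log s$ up to a constant. The three optimizations then give
\[
I(r)=\frac{n-d}2\log\frac{(n-d)r}{n\sigma^2}+\frac d2\log\frac{dr}{n(r-\sigma^2)} .
\]
For least squares, $\sigma^2/R$ has the $\mathrm{Beta}(\frac{n-d+1}2,\frac d2)$ distribution. Hence $-\log\PR[R\ge r]/I(r)\to1+1/\Delta$ as $r\to\infty$, a correction of exactly the order that appears in~\eqref{eq:main}.

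\section{Conclusion}

We determined the exponent of both tails of the risk of $\ell_2$-regularized least squares, with finite-sample errors controlled by the effective sample size alone. The result is for Gaussian data and a penalty that is fixed in advance. We have not optimized the power of $1+I$ in~\eqref{eq:main}, and the theorem leaves open the critical window $\Delta<\Delta_0$.

\appendix
\section{Discussion and proofs for the tail bounds}

\subsection{Intuition for the exponent~\eqref{eq:Psi}}

Ridge regression typically behaves like shrinkage by the factors $p_i(s)$ in a Gaussian sequence model, where $s$ and the risk $r$ solve two fixed point equations~\cite{CM24,HX23}. An atypical risk can arise in two ways. The parameter $s$ can move away from $s_*$, which costs $K(s)-K(s_*)$. The standard Gaussian noise of the sequence model can also look like a draw from $\mathcal N(\mu,\diag(v))$, which costs a relative entropy. The exponent $I(r)$ is the cheapest combination for which the fixed point equations hold at the level $r$.

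The proof makes this precise through a change of variables centered at the cheapest combination. The same density formula then yields both bounds in~\eqref{eq:main}.

\subsection{Proof of Theorem~\ref{thm:main}}

Fix a \emph{base point} $(s,r)\in(0,\infty)\times(\sigma^2,\infty)$, to be chosen later. Write
\[
\Psi=\Psi(s,r),\quad \ell=\log(s/s_*),\quad P=\diag(p_i),\quad Q=\diag(q_i),\quad \chi(v)=v-1-\log v .
\]
We write $F\lesssim F'$ for $F\le Ce^{C\Psi/\Delta}F'$, and $F\asymp F'$ if this holds in both directions. For example, $1+\Psi\lesssim\Delta$. We also set
\[
M=(2+\Psi)e^{\Psi/\Delta}.
\]
Since $M\ge2$, powers $M^C$ absorb numerical constants and the factors hidden in $\lesssim$. The standard Gaussian density is denoted by $\phi$.

The first two derivatives of $K$ with respect to $\ell$ are $s+\sum_ip_i-n$ and $s+\sum_ip_iq_i$. Each of $s$ and $p_iq_i$ is within a factor $e^{|\ell|}$ of its value at $s_*$. Therefore,
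\begin{equation}\label{eq:K}
K(s)-K(s_*)\ge\Delta\big(|\ell|-1+e^{-|\ell|}\big)\ge\frac\Delta3\min(\ell^2,|\ell|),
\qquad
\Big|s+\sum_ip_i-n\Big|\le\Delta|\ell|e^{|\ell|}.
\end{equation}

Our first lemma collects the properties of the exponent.

\begin{lemma}\label{lem:rate}
The supremum in~\eqref{eq:Psi} is attained at a unique $(u,\eta)$. Let $v_i,\gamma$ be the corresponding values, and let $\mu_i=v_ib_i\big(u(q_i-p_i)-\eta p_i\big)$.

(a) The pair $(\mu,v)$ satisfies
\begin{align}
\ip{b+Q\mu}{b-P\mu}&=s+\sum_ip_iq_iv_i=:T,\label{eq:C1}\\
\norm{b-P\mu}^2+\sum_ip_i^2v_i&=n,\label{eq:C2}
\end{align}
and
\begin{equation}\label{eq:cost}
\Psi=K(s)-K(s_*)+\frac12\norm\mu^2+\frac12\sum_i\chi(v_i).
\end{equation}
For any other solution $(\mu,v)$ of~\eqref{eq:C1} and~\eqref{eq:C2} with positive $v_i$, the right-hand side of~\eqref{eq:cost} is at least $\Psi$.

(b) The function $\Psi(\cdot,\cdot)$ is smooth and has compact sublevel sets. As $(\kappa,\zeta^2)\to(1,1)$,
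\[
\Psi\big(s/\sqrt\kappa,\ r\kappa/\zeta^2\big)=\Psi+f+o\big(|\kappa-1|+|\zeta^2-1|\big),
\qquad
f=\frac{n\eta}2(\kappa-1)-\frac\gamma2(\zeta^2-1)\sum_ib_i^2v_i .
\]

(c) We have $|\ell|\le1+\Psi/\Delta$, $\norm\mu^2\le2\Psi$, $\max_iv_i\le2+4\Psi$, $\sum_i(v_i-1)^2\le M^C$, $T\asymp\Delta$, and $\norm b^2\lesssim\Delta$. Moreover, $\sum_{i\in J}p_iq_iv_i\gtrsim\Delta$ for every index set $J$ with $\sum_{i\in J}p_i^*q_i^*\ge\Delta/4$.
\end{lemma}

For later use, subtracting~\eqref{eq:C1} from~\eqref{eq:C2} gives
\begin{equation}\label{eq:C3}
s+\sum_ip_iv_i-n-\ip b\mu+\mu^\top P\mu=0 .
\end{equation}

We next define several functions of a vector $\xi\in\reals^{d+1}$. Put $\bar x=b+Q\mu$, $\bar\omega=b-P\mu$, $\tilde g_i=\sqrt{v_i}\,\xi_i$, and
\[
L=\frac{\ip{Q\bar\omega-P\bar x}{\tilde g}}T,\qquad U=\frac{s+\tilde g^\top PQ\tilde g}T .
\]
Let $\zeta$ be the unique positive root of $\zeta^2+L\zeta=U$, and set
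\[
g=\zeta\mu+\tilde g,\qquad
x=\zeta b+Qg=\zeta\bar x+Q\tilde g,\qquad
\omega=\zeta b-Pg=\zeta\bar\omega-P\tilde g,\qquad
\kappa=\frac{\norm\omega^2}n .
\]
By~\eqref{eq:C1}, the equation for $\zeta$ says exactly that $\ip x\omega=s$. Through $(\kappa,\zeta^2)$, the quantity $f$ of Lemma~\ref{lem:rate}(b) is now also a function of $\xi$. Finally, define $X,Y\ge0$, $Z$, $D$, and $\J$ by
\[
X^2=s+x^\top Px,\quad Y^2=\omega^\top Q\omega,\quad Z=x^\top P\omega,\quad
D=X^2Y^2+Z^2,\quad \J=\frac D{\Delta T(\zeta^2+U)} .
\]
Let $\tau$ be the Euclidean norm of the vector of training residuals $y_j-\ip{x_j}{\hat\theta}$, and let $S=\tau\sqrt{n/R}$.

\begin{lemma}\label{lem:density}
There is a random vector $\xi$, determined by the training set, such that $S=s/\sqrt\kappa$ and $R=r\kappa/\zeta^2$. Its density is $\phi(\xi)\rho(\xi)$, where
\begin{equation}\label{eq:density}
\rho\asymp\sqrt{\frac\Delta{n\kappa}}\ \J\,\exp\Big(-\Psi-f+\frac n2\chi(\kappa)\Big).
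\end{equation}
\end{lemma}

For the lower bound we need a family of reference measures. Let $H=\{i:p_i\ge1/2\}$. For $|\alpha|\le\Delta^{-1/2}\le1/2$, let $\PR_\alpha$ be the law under which the $\xi_i$ are independent centered Gaussians, with variance $1/(1-\alpha)$ for $i\in H$ and variance one otherwise. Denote its density by $\phi_\alpha$, and let
\[
W=n(\kappa-1)-\sum_{i\in H}(\xi_i^2-1).
\]

\begin{lemma}\label{lem:jac}
For $|\alpha|\le\Delta^{-1/2}$ and $0<\varepsilon\le1/2$, we have

(a) $\E_0\J\lesssim1$;

(b) $\PR_\alpha[\J<(\varepsilon/M)^C]\le C\sqrt\varepsilon$;

(c) $\big|n-|H|\big|\lesssim\Delta$, $\E_\alpha\kappa\le M^C$, and $\E_\alpha|W|\le M^C\sqrt\Delta$.
\end{lemma}

\begin{lemma}\label{lem:layer}
Suppose that $f=\theta\varsigma(\kappa-\zeta^2)$ for some $\theta\ge0$ and $\varsigma\in\{-1,1\}$. Let $\mathcal A=\{\varsigma(\kappa-\zeta^2)\ge0\}$. There is an interval of length $M^{-C}\Delta^{-1/2}$ with endpoint $0$ such that, for all $\alpha$ in it,
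\[
\PR_\alpha[\mathcal A\cap\{f\le1\}]\ge M^{-C}.
\]
\end{lemma}

\paragraph{Upper bound.}
For $j\in\mathbb Z$, let
\[
\mathcal W_j=\{(s',r'):\ j\le\sqrt n\log(s'/s_*)\le j+1,\ r'\in E\}.
\]
Choose as base point a minimizer of $\Psi(\cdot,\cdot)$ over $\mathcal W_j$, and call the minimum $\Psi_j$. In the coordinates $(\kappa,\zeta^2)$ defined by $(s',r')=(s/\sqrt\kappa,r\kappa/\zeta^2)$, the set $\mathcal W_j$ is convex. Lemma~\ref{lem:rate}(b) and optimality therefore give $f\ge0$ on $\mathcal W_j$. On this set we also have $|\log\kappa|\le2/\sqrt n$, and thus $\kappa^{-1/2}e^{n\chi(\kappa)/2}\le C$. By Lemmas~\ref{lem:density} and~\ref{lem:jac}(a),
\[
\PR[(S,R)\in\mathcal W_j]\le C\sqrt{\Delta/n}\;e^{-(1-C/\Delta)\Psi_j}.
\]
Take $\Delta_0$ so large that $1-C/\Delta\ge1/2$. We have $\Psi_j\ge I$ for all $j$. By~\eqref{eq:K} and $\Delta\le n$, for $t\ge1$ at most $C\sqrt{n/\Delta}\,(\sqrt t+t/\sqrt\Delta)$ indices have $\Psi_j\le t$. Grouping the indices by the integer part of $\Psi_j-I$ yields
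\[
\PR[R\in E]\le Ce^{-(1-C/\Delta)I}\sum_{k\ge1}e^{-k/2}\Big(\sqrt{I+k}+\frac{I+k}{\sqrt\Delta}\Big).
\]
The sum is at most $C\sqrt{1+I}\,e^{I/\Delta}$, which proves the upper bound.

\paragraph{Lower bound.}
Now choose as base point a minimizer over $(0,\infty)\times E$, so that $\Psi=I$. Let $\varsigma=1$ for an upper tail and $\varsigma=-1$ for a lower tail. By optimality, the affine function $f$ is nonnegative at all points near $(1,1)$ with $\varsigma(\kappa-\zeta^2)\ge0$. Hence it has the form required in Lemma~\ref{lem:layer}. Moreover, $\xi\in\mathcal A$ implies $R\in E$ almost surely.

For $\alpha$ in the interval of Lemma~\ref{lem:layer}, let $\mathcal B_\alpha$ be the subset of $\mathcal A\cap\{f\le1\}$ on which
\[
\J\ge M^{-C_1},\qquad \kappa\le M^{C_1},\qquad |W|\le M^{C_1}\sqrt\Delta,\qquad
\Big|\sum_{i\in H}\xi_i^2-\frac{|H|}{1-\alpha}\Big|\le M^{C_1}\sqrt n .
\]
For a large numerical constant $C_1$, Lemmas~\ref{lem:jac} and~\ref{lem:layer} and Markov's inequality give $\PR_\alpha[\mathcal B_\alpha]\ge M^{-C}$.

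The inequality $\chi((1-\alpha)\kappa)\ge0$ reads $\chi(\kappa)\ge\alpha\kappa+\log(1-\alpha)$. Consequently,
\[
\log\frac\phi{\phi_\alpha}+\frac n2\chi(\kappa)
\ge\frac{\alpha W}2+\frac{n-|H|}2\big(\alpha+\log(1-\alpha)\big)
\ge-|\alpha W|-\big|n-|H|\big|\,\alpha^2 .
\]
Shrink the interval toward $0$ to length $M^{-C_2}\Delta^{-1/2}$, with $C_2$ so large that the right-hand side is at least $-1$ on $\mathcal B_\alpha$. Integrating~\eqref{eq:density} then gives
\begin{equation}\label{eq:onewindow}
\PR[\xi\in\mathcal B_\alpha]\ge M^{-C}\sqrt{\Delta/n}\;e^{-I}.
\end{equation}

If $|H|<n/2$, then $n\lesssim\Delta$ by Lemma~\ref{lem:jac}(c), and we use~\eqref{eq:onewindow} with $\alpha=0$. If $|H|\ge n/2$, the last condition defining $\mathcal B_\alpha$ makes these sets disjoint for values of $\alpha$ that are $10M^{C_1}/\sqrt n$ apart. The interval contains at least $M^{-C}\sqrt{n/\Delta}$ such values, and we sum~\eqref{eq:onewindow} over them. In both cases $\PR[R\in E]\ge M^{-C}e^{-I}$, which is the lower bound in~\eqref{eq:main}. It remains to prove the four lemmas.

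\subsection{Proof of Lemma~\ref{lem:rate}}

\emph{Part (a).} Expanding each coordinate shows that, for all $\zeta$ and $g$ and all admissible $(u,\eta)$,
\begin{equation}\label{eq:square}
\norm g^2-2u\ip{\zeta b+Qg}{\zeta b-Pg}-\eta\norm{\zeta b-Pg}^2
=\sum_i\frac{(g_i-\zeta\mu_i)^2}{v_i}-\gamma\zeta^2\sum_ib_i^2v_i .
\end{equation}
Let $g$ be standard Gaussian, and put
\[
F_1=\ip{b+Qg}{b-Pg}-s,\qquad F_2=\tfrac12\big(\norm{b-Pg}^2-n\big).
\]
By~\eqref{eq:square} with $\zeta=1$, we have $\log\E e^{uF_1+\eta F_2}=-\Phi(u,\eta)$ on the open admissible set, and the expectation is infinite elsewhere. The exponentially tilted law of $g$ is $\nu=\mathcal N(\mu,\diag(v))$.

The variable $F_2$ does not involve $g_0$, and its range is $[\frac n2(\sigma^2/r-1),\infty)$. The variable $F_1$ is $b_0g_0$ plus a function of the other coordinates, and $b_0>0$. So the origin is an interior point of the support of $(F_1,F_2)$. It follows that $-\Phi$ is coercive and has a positive definite Hessian. Being a log-Laplace transform, it is lower semicontinuous, so it has a unique minimizer.

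At this minimizer $\E_\nu F_1=\E_\nu F_2=0$, which are the equations~\eqref{eq:C1} and~\eqref{eq:C2}. For any Gaussian law $\nu'$ under which $F_1$ and $F_2$ are centered, the relative entropies satisfy $\mathrm{KL}(\nu'\|\phi)=\mathrm{KL}(\nu'\|\nu)+\Phi$. Together with
\[
\mathrm{KL}\big(\mathcal N(\mu,\diag(v))\,\|\,\phi\big)=\frac12\norm\mu^2+\frac12\sum_i\chi(v_i),
\]
this proves~(a).

We record a consequence for the functions of $\xi$ defined above. Inserting $\ip x\omega=s$ and $\norm\omega^2=n\kappa$ into~\eqref{eq:square} gives
\begin{equation}\label{eq:lr}
\frac12\big(\norm g^2-\norm\xi^2\big)-\frac12\sum_i\log v_i=\Phi+f .
\end{equation}
By~\eqref{eq:cost}, this is the same as
\begin{equation}\label{eq:f}
f=\frac12(\zeta^2-1)\norm\mu^2+\zeta\ip\mu{\tilde g}+\frac12\sum_i(v_i-1)(\xi_i^2-1).
\end{equation}

\emph{Part (b).} The maximizer is smooth in $(s,r)$ by the implicit function theorem, and hence so is $\Psi$. Substitute $t=s(1+u)$, $m=s^2(\eta-1)$, and $c_i=1+2ta_i-ma_i^2=1/(q_i^2v_i)$. Then
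\[
K(s)+\Phi=\frac n2-n\log s+t+\frac12\sum_i\log c_i+\frac{nm}{2s^2}-\frac{n(m+t^2)}{2s^2r}\sum_i\frac{\beta_i^2}{c_i}.
\]
At fixed $(t,m)$, replacing $(s,r)$ by $(s/\sqrt\kappa,r\kappa/\zeta^2)$ changes this expression by $f-\frac n2\chi(\kappa)$. Since $(t,m)$ is a stationary point, the expansion follows.

On a sublevel set, \eqref{eq:K} and~\eqref{eq:cost} bound $|\ell|$, $\norm\mu$, and all $|\log v_i|$. Equation~\eqref{eq:C1} gives $s\le\norm b^2+\norm b\norm\mu$, which bounds $r$ from above. Equation~\eqref{eq:C2} gives $n\sigma^2/r+p_1^2v_1\le n$, which keeps $r$ away from $\sigma^2$. So the sublevel sets are compact.

\emph{Part (c).} The first four bounds follow from~\eqref{eq:K}, \eqref{eq:cost}, and the inequalities $v\le2+2\chi(v)$ and $(v-1)^2\le2\max(1,v)\chi(v)$. They also give $T\le2\Delta e^{|\ell|}+\Psi\lesssim\Delta$.

Let $w_J=\sum_{i\in J}p_i^*q_i^*\ge\Delta/4$. Since $\log v\ge-1-\chi(v)$, Jensen's inequality gives
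\[
\sum_{i\in J}p_iq_iv_i\ge e^{-|\ell|}w_J\exp\Big(\frac1{w_J}\sum_{i\in J}p_i^*q_i^*\log v_i\Big)
\ge e^{-|\ell|}w_J\,e^{-1-2\Psi/\Delta}\gtrsim\Delta .
\]
By~\eqref{eq:Delta}, either $s_*\ge\Delta/2$ or this bound applies to the set of all indices. Thus $T\gtrsim\Delta$. Finally, \eqref{eq:C1} implies $\norm b^2\le T+\norm b\norm\mu+\norm\mu^2$, so $\norm b^2\lesssim\Delta$.

\subsection{Proof of Lemma~\ref{lem:density}}

\emph{Step 1: an exact density.} This step is an elementary instance of the formulas in~\cite{Sko90,AMS25}, which we derive directly. Let $G\in\reals^{n\times(d+1)}$ have the standardized noise as column $0$ and the standardized features as its other columns. Let $A=\diag(a_i)$, and let $\varrho\in\reals^n$ be the residual vector, so $\tau=\norm\varrho>0$ almost surely. Put
\[
x=G^\top\varrho/\tau,\qquad w=\beta-\tau Ax .
\]
The normal equations give $w_i=\sigma_i(\theta_i^*-\hat\theta_i)$ for $i\ge1$, while $w_0=\sigma$. Hence $R=\norm w^2$ and $\varrho=Gw$. It follows that
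\begin{equation}\label{eq:tau}
(\mathrm I+GAG^\top)\varrho=G\beta,\qquad \ip xw=\tau,\qquad \tau=\frac{\ip x\beta}{1+x^\top Ax}.
\end{equation}
So $\tau$ and $w$ are functions of $x$, and $x$ lies in the half-space $\ip x\beta>0$.

The matrix $GAG^\top$ does not involve column $0$. Given the other columns, column $0$ is therefore an affine function of $\varrho$, with Jacobian $\sigma^{-n}\det(\mathrm I+GAG^\top)$. Change variables to $\varrho$ and use polar coordinates. By rotation invariance we may take $\varrho=(\tau,0,\dots,0)$, with the weight $|\mathbb S^{n-1}|\tau^{n-1}d\tau$. Then the first row of $G$ is $x$, and the matrix $G'$ of the other rows satisfies $G'w=0$.

At fixed $x_1,\dots,x_d$ we have $d\tau=\sigma\,dx_0/(1+x^\top Ax)$. Each row of $G'$, integrated over its last $d$ coordinates, contributes $\sigma/(\sqrt{2\pi}\norm w)$ times the standard Gaussian measure on $w^\perp$. Taking a Schur complement,
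\[
\det(\mathrm I+GAG^\top)=(1+x^\top Ax)\det(\mathrm I+G'A_xG'^\top),
\qquad A_x=A-\frac{Axx^\top A}{1+x^\top Ax}\succeq0 .
\]

Let $\Pi$ be the projection onto $w^\perp$ and $B=\Pi A_x\Pi$. A principal $k\times k$ minor of a standard Wishart matrix with $n-1$ degrees of freedom has mean $(n-1)(n-2)\cdots(n-k)$. Expanding in principal minors in an eigenbasis of $B$ thus gives
\[
\E\det(\mathrm I+G'A_xG'^\top)=(n-1)!\;[t^{n-1}]\big(e^t\det(\mathrm I+tB)\big),
\]
where $[t^{n-1}]$ extracts a Taylor coefficient. By the duplication formula for the Gamma function, the density of $x$ on the half-space is
\begin{equation}\label{eq:exact}
2^{(n+1)/2}\,\Gamma\Big(\frac{n+1}2\Big)\,\phi(x)\Big(\frac\tau{\norm w}\Big)^{n-1}[t^{n-1}]\big(e^t\det(\mathrm I+tB)\big).
\end{equation}
By Stirling's formula, the constant in front is within numerical factors of $(n/e)^{n/2}$.

\emph{Step 2: the coefficient.} Let $a_i'$ be the eigenvalues of $B$. Let $N$ be the sum of a Poisson variable with mean $s_*$ and of Bernoulli variables with means $s_*a_i'/(1+s_*a_i')$, all independent. Comparing generating functions, the coefficient in~\eqref{eq:exact} equals
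\[
s_*^{1-n}e^{s_*}\det(\mathrm I+s_*B)\,\PR[N=n-1].
\]
The matrix $B$ has the same spectrum as $A_x^{1/2}\Pi A_x^{1/2}$, which is $A$ minus a positive semidefinite matrix of rank at most two. So for all $y\ge0$,
\begin{equation}\label{eq:interlace}
0\le\#\{i:a_i>y\}-\#\{i:a_i'>y\}\le2 .
\end{equation}
Integrating~\eqref{eq:interlace} against the derivatives of $s_*y/(1+s_*y)$ and $s_*y/(1+s_*y)^2$ gives $n-2\le\E N\le n$ and $|\operatorname{Var}N-\Delta|\le1$.

Platonov's local limit theorem (see~\cite{Pit97}) states that a sum $N$ of independent Bernoulli variables with standard deviation $\sigma_N$ obeys
\[
\sup_k\big|\sigma_N\PR[N=k]-\phi((k-\E N)/\sigma_N)\big|\le C/\sigma_N .
\]
A Poisson summand is covered by taking a limit. For $\Delta\ge\Delta_0$, we conclude that $c\le\sqrt\Delta\,\PR[N=n-1]\le C$.

Next, define
\[
j(t)=t(1+x^\top Ax)\frac{\det(\mathrm I+tB)}{\det(\mathrm I+tA)} .
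\]
By~\eqref{eq:interlace}, the derivative of $\log j$ with respect to $\log t$ lies in $[-1,1]$. Hence $j(s_*)\asymp j(s)$. Put $\omega=sw/\tau$ and $\kappa=\norm\omega^2/n$. Using $(\mathrm I+Axx^\top)A_x=A$ and $sQA=P$, and then the determinant formula for a rank-two update,
\[
j(s)=s\,\frac{\det(\mathrm I+Axx^\top+sA\Pi)}{\det(\mathrm I+sA)}
=s\det\Big(\mathrm I+\frac{Pxx^\top}s-\frac{P\omega\omega^\top}{n\kappa}\Big)=\frac D{n\kappa}.
\]
Since $\tau/\norm w=s/\sqrt{n\kappa}$, the density of $x$ is
\begin{equation}\label{eq:xdensity}
\asymp\Big(\frac ne\Big)^{n/2}\frac{e^{K(s_*)}}{\sqrt\Delta}\,\phi(x)\Big(\frac s{\sqrt{n\kappa}}\Big)^{n-1}\frac D{n\kappa\,(1+x^\top Ax)} .
\end{equation}

\emph{Step 3: the change of variables.} Put $\zeta=s\sqrt{r/n}/\tau$ and $g=x-\omega$. Then $Px+Q\omega=\zeta b$, so that $x=\zeta b+Qg$ and $\omega=\zeta b-Pg$. Also, $\ip x\omega=s$ by~\eqref{eq:tau}. Define $\xi$ by $g=\zeta\mu+\tilde g$, that is, by $Q\tilde g=x-\zeta\bar x$. Then $\zeta,g,x,\omega,\kappa$ agree with the functions of $\xi$ defined before the lemma, and $S=s/\sqrt\kappa$ and $R=r\kappa/\zeta^2$.

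To invert the map $x\mapsto\xi$, consider
\[
F(x,\zeta)=\ip x{Q^{-1}(\zeta b-Px)}-s=\zeta\sqrt{n/r}\,\ip x\beta-s(1+x^\top Ax).
\]
Its zeros with $\zeta>0$ form the graph of $\zeta(x)$ over the half-space. Furthermore,
\[
F(\zeta\bar x+Q\tilde g,\zeta)=T(\zeta^2+L\zeta-U)\qquad\text{for all }\zeta .
\]
The right-hand side has exactly one positive root, so $x\mapsto\xi$ is a bijection from the half-space onto $\reals^{d+1}$.

On the graph, $\partial_\zeta F=s(1+x^\top Ax)/\zeta$. Differentiating the last display gives $\partial_\zeta F+\ip{\bar x}{\nabla_xF}=T(2\zeta+L)=T(\zeta^2+U)/\zeta$. Since $\nabla\zeta=-\nabla_xF/\partial_\zeta F$,
\[
\Big|\det\frac{\partial x}{\partial\xi}\Big|=\frac{\prod_iq_i\sqrt{v_i}}{1-\ip{\bar x}{\nabla\zeta}}
=\frac{s(1+x^\top Ax)}{T(\zeta^2+U)}\prod_iq_i\sqrt{v_i}.
\]
We multiply~\eqref{eq:xdensity} by this Jacobian and use
\[
\phi(x)=\phi(g)e^{-s+n\kappa/2},\qquad
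s^ne^{-s}\prod_iq_i=e^{-K(s)},\qquad
\phi(g)\prod_i\sqrt{v_i}=\phi(\xi)e^{-\Phi-f},
\]
where the last identity is~\eqref{eq:lr}. The result is~\eqref{eq:density}.

\subsection{Proof of Lemma~\ref{lem:jac}}

We start with moment bounds. By Lemma~\ref{lem:rate}(c), $\norm{\bar x}^2+\norm{\bar\omega}^2\lesssim\Delta$. So $L$ is a centered Gaussian with $\E_\alpha L^2\lesssim(1+\Psi)/\Delta\lesssim1$. Next, $U-1=\sum_i(p_iq_iv_i/T)(\xi_i^2-1)$. The weights in this sum are at most $M^C/\Delta$ and add up to at most one. Finally, $\zeta\le|L|+\sqrt U$ and $\zeta^2-1=U-1-\zeta L$. Thus, for each fixed $k$, the $L^k(\PR_\alpha)$ norms obey
\begin{equation}\label{eq:moments}
\norm\zeta_{L^k}\le M^C,\qquad
\norm L_{L^k}+\norm{U-1}_{L^k}+\norm{\zeta^2-1}_{L^k}\le M^C/\sqrt\Delta .
\end{equation}
We also use the identity
\begin{equation}\label{eq:XY}
X^2+Y^2=s+g^\top PQg+\zeta^2\norm b^2 .
\end{equation}

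\emph{Part (a).} By~\eqref{eq:XY}, $X^2+Y^2\le2TU+\zeta^2(\norm\mu^2+\norm b^2)\lesssim\Delta(\zeta^2+U)$. Since $Px+Q\omega=\zeta b$, we have $Z=\zeta^2\ip b{\bar\omega}-\zeta\ip{Pb}{\tilde g}-Y^2$. Hence
\[
\J\lesssim\zeta^2+U+\ip{Pb}{\tilde g}^2/\Delta^2 .
\]
The claim follows from $\E_0U=1$, $\E_0L^2\lesssim1$, and $\E_0\ip{Pb}{\tilde g}^2\le\norm b^2\max_iv_i\lesssim\Delta^2$.

\emph{Part (b).} Call an index set $J$ \emph{heavy} if $\sum_{i\in J}p_i^*q_i^*\ge\Delta/3$. For a heavy set $J$ and a fixed vector $m$, consider
\[
\mathcal Q=\inf_{t\in\reals}\sum_{i\in J}p_iq_i(\tilde g_i+tm_i)^2 .
\]
This is the squared norm of a projection of $(\sqrt{p_iq_i}\,\tilde g_i)_{i\in J}$ onto a subspace of codimension at most one. Its mean is therefore at least the sum of the coordinate variances without the largest one. Removing one index from $J$ leaves $\sum p_i^*q_i^*\ge\Delta/4$, so $\E_\alpha\mathcal Q\gtrsim\Delta$ by Lemma~\ref{lem:rate}(c).

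A nonnegative Gaussian quadratic form obeys $\E e^{-y\mathcal Q}\le(1+2y\E\mathcal Q)^{-1/2}$ for $y>0$. Thus $\PR[\mathcal Q\le\varepsilon\E\mathcal Q]\le\sqrt{e\varepsilon}$. With $\varepsilon'=\varepsilon M^{-C}$, we obtain
\begin{equation}\label{eq:smallball}
\PR_\alpha[\mathcal Q<\varepsilon'\Delta]\le\sqrt{e\varepsilon}.
\end{equation}
We take $C$ so large that, in addition, $s_*\ge\Delta/3$ implies $s\ge\varepsilon'\Delta$.

By~\eqref{eq:moments} and Markov's inequality, there is $\Theta=M^C/\varepsilon$ such that $\PR_\alpha[\zeta^2+U>\Theta]\le\varepsilon$ and $\PR_\alpha[|\ip mg|>\Theta\norm m]\le\varepsilon$ for every fixed $m$. Set
\[
\delta=\frac{\varepsilon'}{4\Theta^2},\qquad J=\{i:p_iq_i\le\delta\},\qquad F=s+\sum_{i\in J}p_iq_ig_i^2 .
\]
All statements below hold outside an event of probability $C\sqrt\varepsilon$.

Suppose first that $J^c$ is heavy. On $J^c$, both $p_i$ and $q_i$ exceed $\delta$. So
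\[
X^2\ge\delta\sum_{i\in J^c}p_iq_i(\tilde g_i+\zeta\bar x_i/q_i)^2,\qquad
Y^2\ge\delta\sum_{i\in J^c}p_iq_i(\tilde g_i-\zeta\bar\omega_i/p_i)^2,
\]
and~\eqref{eq:smallball} gives $D\ge(\delta\varepsilon'\Delta)^2$.

Otherwise, by~\eqref{eq:Delta}, either $J$ is heavy or $s_*\ge\Delta/3$. In both cases $F\ge\varepsilon'\Delta\ge4\Theta^2\delta$. Using $Z=x^\top P\omega=s-x^\top Q\omega$ and $x-\omega=g$, we get the two identities
\begin{align*}
Z&=F-\zeta\sum_{i\in J}q_ib_ig_i-\sum_{i\in J}q_i\omega_i^2-\sum_{i\in J^c}q_ix_i\omega_i,\\
-Z&=F+\zeta\sum_{i\in J}p_ib_ig_i-\Big(s+\sum_{i\in J}p_ix_i^2\Big)-\sum_{i\in J^c}p_ix_i\omega_i .
\end{align*}
By the Cauchy--Schwarz inequality, each sum over $J^c$ is at most $XY/\sqrt\delta$ in absolute value. From $\zeta Qb=Q\omega+PQg$ and $\zeta Pb=Px-PQg$ we get
\[
\zeta\norm{(Qb)_J}\le Y+\sqrt{\delta F},\qquad \zeta\norm{(Pb)_J}\le X+\sqrt{\delta F}.
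\]
Use the first identity if $Y\le X$ and the second otherwise. With $m_0=\min(X,Y)$, this gives
\[
|Z|\ge F-\Theta\big(m_0+\sqrt{\delta F}\big)-m_0^2-XY/\sqrt\delta .
\]
Here $\Theta\sqrt{\delta F}\le F/2$ and $m_0^2\le XY\le\sqrt D$. By~\eqref{eq:XY}, $\max(X,Y)^2\ge F/2$, so $\Theta m_0\le\Theta\sqrt{2D/F}\le\sqrt{D/\delta}$. Therefore $F/2\le4\sqrt{D/\delta}$, and $D\ge\delta(\varepsilon'\Delta)^2/64$.

In all cases $D\ge(\varepsilon/M)^C\Delta^2$. Together with $T\lesssim\Delta$ and $\zeta^2+U\le\Theta$, this proves~(b).

\emph{Part (c).} We have $|1_{i\in H}-p_i|\le2p_iq_i$ and $|1_{i\in H}-p_i^2|\le3p_iq_i$. The first bound and~\eqref{eq:K} give $|n-|H||\lesssim\Delta$. The bound on $\E_\alpha\kappa$ follows from~\eqref{eq:C2} and~\eqref{eq:moments}. Again by~\eqref{eq:C2},
\[
W=(\zeta^2-1)\norm{\bar\omega}^2-2\zeta\ip{P\bar\omega}{\tilde g}+\sum_i(p_i^2v_i-1_{i\in H})(\xi_i^2-1).
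\]
By~\eqref{eq:moments}, the first two terms have $L^1$ norm at most $M^C\sqrt\Delta$. The last term has variance at most $C\sum_i(v_i-1)^2+C\sum_ip_iq_i\le M^C\Delta$. Its mean is
\[
\frac\alpha{1-\alpha}\Big(n-|H|-\norm{\bar\omega}^2-\sum_{i\notin H}p_i^2v_i\Big).
\]
Since $\sum_{i\notin H}p_i^2v_i\le T$, the mean has absolute value $\lesssim|\alpha|\Delta\le\sqrt\Delta$. This proves~(c).

\subsection{Proof of Lemma~\ref{lem:layer}}

\emph{Step 1: the event $\mathcal A$ has constant probability.} Let
\[
T'=\sum_ip_i^2v_i,\qquad L'=\frac{2\ip{P\bar\omega}{\tilde g}}{T'},\qquad U'=\frac{\norm{P\tilde g}^2}{T'},
\]
and let $\zeta'$ be the positive root of $\zeta'^2+L'\zeta'=U'$, which exists almost surely. By~\eqref{eq:C2},
\[
n(\kappa-\zeta^2)=-T'(\zeta^2+L'\zeta-U').
\]
So $\kappa-\zeta^2$ has the sign of $\zeta'-\zeta$. As $L,L'$ are odd in $\xi$ and $U,U'$ are even, we have $\zeta(\xi)\zeta(-\xi)=U$ and $\zeta'(\xi)\zeta'(-\xi)=U'$. Thus, if $\varsigma(U'-U)\ge0$, then $\xi$ or $-\xi$ belongs to $\mathcal A$.

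A centered Gaussian quadratic form $F$ obeys $\E F^4\le15(\E F^2)^2$. By H\"older's inequality and $\E F_+=\frac12\E|F|$, this implies $\PR[F\ge0]\ge1/60$. The mean of $\varsigma(U'-U)$ under $\PR_\alpha$ is a fixed multiple of $\alpha/(1-\alpha)$, so it is nonnegative for all $\alpha$ on one side of $0$. For these $\alpha$, symmetry gives $\PR_\alpha[\mathcal A]\ge1/120$. The same argument with $\alpha=0$ and $-\varsigma$ in place of $\varsigma$ gives $\PR_0[f\le0]\ge1/120$.

\emph{Step 2: the law of $f$ changes slowly with $\alpha$.} By~\eqref{eq:C3},
\[
\sum_{i\in H}(v_i-1)=\Big(n-s-\sum_ip_i\Big)+\ip b\mu-\mu^\top P\mu+\sum_i(1_{i\in H}-p_i)(v_i-1).
\]
Each term is at most $M^C\sqrt\Delta$ in absolute value. For the first, this follows from~\eqref{eq:K}, which gives $\Delta\ell^2\le3\Psi\max(1,|\ell|)$. For the others, it follows from Lemma~\ref{lem:rate}(c) and the Cauchy--Schwarz inequality.

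Couple $\PR_0$ and $\PR_\alpha$ by multiplying the coordinates in $H$ by $(1-\alpha)^{-1/2}$. The root $\zeta=\frac12(\sqrt{L^2+4U}-L)$ is $1$-Lipschitz in each of $L$ and $\sqrt U$. So the first two terms of~\eqref{eq:f} change by at most $M^C|\alpha|$ in $L^1$. The third term changes by $\frac\alpha{2(1-\alpha)}\sum_{i\in H}(v_i-1)\xi_i^2$, whose $L^1$ norm is at most $M^C|\alpha|\sqrt\Delta$. Therefore $\PR_\alpha[f\le1/2]\ge1/240$ for $|\alpha|\le M^{-C}\Delta^{-1/2}$.

\emph{Step 3: mass near the boundary.} Let $\alpha$ satisfy the conditions of both steps. If $\PR_\alpha[f>1]\le1/240$, then Step~1 proves the lemma. Otherwise, the truncation of $f$ to $[1/2,1]$ has variance at least $c$, by Step~2. The Gaussian Poincar\'e inequality then gives
\[
c\le\E_\alpha\big[\norm{\nabla f}^2\,1_{\{1/2<f<1\}}\big]
\le\big(\E_\alpha\norm{\nabla f}^4\big)^{1/2}\,\PR_\alpha[1/2<f<1]^{1/2},
\]
where gradients are taken in $\xi$. Since $\sqrt U$ is $1$-Lipschitz in $\xi$, we have $\norm{\nabla\zeta}\le1+\norm{\nabla L}\le M^C$. By~\eqref{eq:f},
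\[
\norm{\nabla f}\le\norm{\nabla\zeta}\big(\zeta\norm\mu^2+|\ip\mu{\tilde g}|\big)+\zeta\norm\mu\max_i\sqrt{v_i}+\Big(\sum_i(v_i-1)^2\xi_i^2\Big)^{1/2}.
\]
Hence $\E_\alpha\norm{\nabla f}^4\le M^C$, and so $\PR_\alpha[1/2<f<1]\ge M^{-C}$. Because $f>0$ implies $\mathcal A$, the lemma follows.

\subsection{Proof of Proposition~\ref{prop:bern}}

Note that $\norm{b^*}^2=\Delta$. Define two vectors in $\reals\times\reals^{d+1}\times\reals^{d+1}$, with products taken coordinatewise:
\[
k=\big(\sqrt\Delta,\,-b^*,\,\sqrt2\,p^*\big),\qquad
h=\Big(\frac2{\sqrt\Delta}\sum_i\big[(p_i^*)^2q_i^*-p_i^*(b_i^*)^2\big],\ -2p^*b^*,\ \sqrt2\,(p^*)^2\Big).
\]
Then $\norm k^2=2n$ and $\ip hk=2\sum_i(p_i^*)^2$. The component of $h$ orthogonal to $k$ is thus $h_\perp=h-\pi k$, where $\pi=\sum_i(p_i^*)^2/n\le p_{\max}$, and $\norm{h_\perp}=\Delta V$.

The first and last terms in the definition of $\Delta^2V^2$ are each at most $4p_{\max}^2\Delta$. If $p_{\max}\le1/2$, the two middle terms add up to at most $2p_{\max}^2\sum_ip_i^*q_i^*\le2p_{\max}^2\Delta$. If $p_{\max}>1/2$, they add up to at most $2n\pi(1-\pi)\le2\Delta\le8p_{\max}^2\Delta$. So $V\le4p_{\max}/\sqrt\Delta$.

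\emph{Linearization.} Let $\epsilon=\sqrt{t/\Delta}$, which is small because $t\le c\Delta$. We parameterize arbitrary $(s,r,\mu,v)$ by
\[
\vartheta=R_*/r-1,\qquad o_i=\operatorname{sign}(v_i-1)\sqrt{\chi(v_i)},\qquad \psi=(\sqrt\Delta\,\ell,\mu,o).
\]
Suppose that $\norm\psi\le3\sqrt t$, so that $\ell=O(\epsilon)$. Then
\begin{align*}
v_i&=1+\sqrt2\,o_i+O(o_i^2),\\
p_i&=p_i^*+p_i^*q_i^*\big(\ell+O(\ell^2)\big),\\
b_i&=b_i^*\sqrt{1+\vartheta}\,\big(1-p_i^*\ell+O(p_i^*\ell^2)\big),
\end{align*}
where the first expansion holds for all $v_i>0$. The right-hand side of~\eqref{eq:cost} equals $\frac12\norm\psi^2(1+O(\epsilon))$.

Suppose also that $\vartheta=O(\epsilon)$. We insert the expansions into~\eqref{eq:C3} and~\eqref{eq:C2}, and bound the products of two increments by the Cauchy--Schwarz inequality, using $\sum_ip_i^*q_i^*\le\Delta=\norm{b^*}^2$. This gives
\begin{align}
s+\sum_ip_iv_i-n-\ip b\mu+\mu^\top P\mu&=\ip k\psi+O(t),\label{eq:lin1}\\
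\norm{b-P\mu}^2+\sum_ip_i^2v_i-n&=\Delta\vartheta+\ip h\psi+O(p_{\max}t).\label{eq:lin2}
\end{align}
The equations~\eqref{eq:C1} and~\eqref{eq:C2} hold if and only if both left-hand sides vanish.

\emph{Proof of~\eqref{eq:bern}.} Suppose that $I(r)\le t$, and take the optimal $(s,\mu,v)$. By~\eqref{eq:K} and~\eqref{eq:cost}, $\norm\psi^2\le3t$, and hence $\norm\psi\le\sqrt{2t}\,(1+O(\epsilon))$. Moreover $T=\Delta(1+O(\epsilon))$, so~\eqref{eq:C1} gives $\norm b^2=\Delta(1+O(\epsilon))$ and thus $\vartheta=O(\epsilon)$. Subtracting $\pi$ times~\eqref{eq:lin1} from~\eqref{eq:lin2} yields
\[
\Delta\vartheta=-\ip{h_\perp}\psi+O(p_{\max}t).
\]
Since $V\le4p_{\max}/\sqrt\Delta$ and $r/R_*-1=-\vartheta+O(\vartheta^2)$, we obtain
\[
|r/R_*-1|<\sqrt{2t}\,V+Cp_{\max}t/\Delta .
\]
So both tails outside this interval have exponent at least $t$. The upper bound in~\eqref{eq:main} is decreasing in $I$, and $e^{Ct/\Delta}\le C$. This proves~\eqref{eq:bern}.

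\emph{Proof of the converse.} If $V=0$, apply the lower bound in~\eqref{eq:main} with $r_0=R_*$. Otherwise, let
\[
\psi_0=\pm\sqrt{2t}\,(1-C_1\epsilon)\frac{h_\perp}{\norm{h_\perp}},\qquad
\vartheta_0=-\frac{\ip h{\psi_0}}\Delta=\mp\sqrt{2t}\,(1-C_1\epsilon)V .
\]
Consider $\psi=\psi_0+(\sqrt\Delta\,\ell',0,0)$ and $\vartheta=\vartheta_0+\vartheta'$ on the rectangle
\[
|\ell'|\le C_2t/\Delta,\qquad |\vartheta'|\le C_3p_{\max}t/\Delta .
\]
For $t/\Delta$ small enough, $\norm\psi\le3\sqrt t$ and $|\vartheta|\le7\epsilon$ on this rectangle. There, the expressions~\eqref{eq:lin1} and~\eqref{eq:lin2} equal $\Delta\ell'+O(t)$ and $\Delta\vartheta'+O(p_{\max}(t+\Delta|\ell'|))$, with constants that do not depend on $C_1,C_2,C_3$.

Choose $C_2$ and then $C_3$ large. Each expression then has opposite signs on the corresponding pair of opposite sides of the rectangle. By the Poincar\'e--Miranda theorem, the two have a common zero. At this zero, $r>\sigma^2$ by~\eqref{eq:C2}, and the right-hand side of~\eqref{eq:cost} is at most $t$ if $C_1$ is large. By Lemma~\ref{lem:rate}(a), we have found $r$ with
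\[
I(r)\le t,\qquad r/R_*-1=\pm\sqrt{2t}\,V+O(p_{\max}t/\Delta).
\]
The lower bound in~\eqref{eq:main}, applied to the corresponding tail with endpoint $r$, finishes the proof.

\subsection{Proof of Proposition~\ref{prop:yh}}

Let $\epsilon=d_\lambda/n\le1/2$, and note that $p_i(n)=\sigma_i^2/(\sigma_i^2+\lambda)$ for $i\ge1$. From $s_*=n-\sum_ip_i^*\le n$ we get $(1-\epsilon)n\le s_*\le\Delta\le n$. Hence
\[
(1-\epsilon)p_i(n)\le p_i^*\le p_i(n),\qquad q_i(n)\le q_i^*\le\frac{q_i(n)}{1-\epsilon}.
\]
By~\eqref{eq:Delta},
\[
R_*-\sigma^2=\frac n\Delta\sum_{i=1}^d\Big[(q_i^*\beta_i)^2+\frac{\sigma^2}n(p_i^*)^2\Big].
\]
So $(R_*-\sigma^2)/(\bar R-\sigma^2)$ lies between $(1-\epsilon)^2$ and $(1-\epsilon)^{-3}$. In particular, $|R_*-\bar R|\le C\epsilon(\bar R-\sigma^2)$ and $R_*\le8\bar R$.

By the Cauchy--Schwarz inequality, $(\sum_i(p_i^*)^2q_i^*)^2\le d_\lambda\Delta$ and $(\sum_ip_i^*(b_i^*)^2)^2\le\Delta\sum_i(p_i^*b_i^*)^2$. Since $p_0^*=0$, we also have $\sum_i(p_i^*b_i^*)^2\le4n\bar B/R_*$. Therefore
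\[
\Delta^2V^2\le48\,n\bar B/R_*+10\,d_\lambda .
\]
Inserting this into~\eqref{eq:bern} and using $\Delta\ge n/2$ proves the proposition.

\end{document}
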